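# Reinforcement Learning in POMDPs Without Resets or Homing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long an agent needs, along a single trajectory, to come within $2\epsilon$ of the optimal average reward of an unknown POMDP. The bound may depend on the $\epsilon$-horizon time $\tau$ of an optimal policy, but not on the number of states. With $A$ actions, $O$ observations and fixed small $\epsilon$, the answer is $(AO)^{(1-\epsilon)\tau}$, up to a term of order $\log\tau$ in the exponent. Our algorithm needs neither a homing strategy nor connectivity, and its work per step is linear in $A$. The matching lower bound comes from a POMDP that pays an optimal policy from every state and yet looks exactly like noise to a learner. We also show that, for fixed $\tau$ and small $\epsilon$, even an exact reset cannot lower the exponents of $A$ and $O$.

## 1 Introduction

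We study an agent that is placed in an unknown partially observable Markov decision process (POMDP) and is never restarted. It is judged by the average reward over its whole life, including the time spent learning.

Even-Dar, Kakade and Mansour (2005) showed that such an agent can attain the optimal average reward in every connected POMDP, at a rate that does not involve the number of states. Their algorithm is given a *homing strategy*, which approximately resets the belief state in $K_H$ steps. Its $t$-th phase uses at least of order $(AO)^{4t}$ trials, and its guarantee applies once $t$ exceeds the horizon time $\tau$ and is large compared with $K_H/\epsilon$.

Later work has mostly sought polynomial bounds under assumptions on the model. On a single trajectory these include ergodicity, informative observations or a known sensor (Azizzadenesheli et al. (2016); Xiong et al. (2022); Russo et al. (2025); Jordan and Kamgarpour (2026)). For the episodic case see Jin et al. (2020) and Liu et al. (2022). For general POMDPs, combination locks show that a factor $A^\tau$ is unavoidable at horizon $\tau$ (Krishnamurthy et al. (2016)). To our knowledge, the optimal state-free rate has remained open, as has the need for homing.

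We settle both questions. Homing, its time $K_H$ and connectivity can all be dropped, and the exponent falls from at least $4\tau$ to $(1-\epsilon)\tau$. No bound in terms of $A$, $O$, $\epsilon$ and $\tau$ has a smaller exponent. For small $\epsilon$ and $A\ge3$, our bounds differ by a factor of order $\tau\ln A$. An algorithm that is told neither $\epsilon$ nor $\tau$ loses an arbitrarily small fraction of the exponent, and is optimal in the limit with probability 1.

The upper bound treats the hidden state at the start of each block of steps as the choice of an adversary. An optimal policy does well from every state, so low regret against this adversary is all we need. Blocks have been used against reactive environments by de Farias and Megiddo (2006) and Arora et al. (2012). Our regret minimizer is Exp4 (Auer et al. (2002)) with implicit exploration (Neu (2015)). Regret bounds of the kind we use are known for game trees (Kozuno et al. (2021); Bai et al. (2022); Fiegel et al. (2023)), and the last of these papers also uses depth-dependent parameters. We include a short proof of the version we need.

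Most of the work is in the lower bounds. Those of Fiegel et al. use trees that branch only on actions, so they do not produce the factor $O^\tau$. Moreover, our hard POMDP must reward one fixed policy promptly from *every* state. We hide a lock behind a random table, an idea that also appears in Chen et al. (2023). The new ingredient is that the POMDP, never being reset, can store the learner's posterior on the table and use it to cancel the signal exactly.

## 2 Preliminaries

A POMDP has a set of states, an initial state, $A\ge2$ actions and $O\ge2$ observations. Given a state and an action, it jointly draws the next state, an observation and a reward in $[0,1]$. The agent sees the last two. The POMDP is *connected* if every state can be reached from every other with positive probability.

For a strategy $\pi$ and a distribution $B$ on states, $R_t^\pi(B)$ is the expected average reward of the first $t$ steps. A strategy $\pi^*$ is *optimal*, with value $R^*$, if $R_t^{\pi^*}(B)\to R^*$ for all $B$, and $\limsup_t R_t^\pi(B)\le R^*$ for all $\pi$ and $B$. As in Even-Dar et al., $\tau$ is an *$\epsilon$-horizon time* of $\pi^*$ if
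$$|R_t^{\pi^*}(B)-R^*|\le\epsilon\qquad\text{for all $B$ and all $t\ge\tau$.}$$

A strategy is *observation-driven* if it does not read the rewards. The convergence rate of Even-Dar et al. is proved with rewards encoded in the observations, and then every strategy is of this kind. Some such convention is needed for $O$ to be meaningful, since observations could otherwise be stored in the digits of the reward. Let $\mathcal M(\epsilon,\tau)$ be the class of finite connected POMDPs having an observation-driven optimal strategy with $\epsilon$-horizon time $\tau$. Learning algorithms may always read the rewards.

Write $\bar r_T=\frac1T\sum_{t\le T}r_t$. The *convergence time* $N(\epsilon,\tau)$ is the least $T_0\ge1$ for which some algorithm satisfies
$$\Pr[\bar r_T\ge R^*-2\epsilon\text{ for all }T\ge T_0]\ge0.9$$
in every POMDP of $\mathcal M(\epsilon,\tau)$. The letters $c$ and $C$ denote positive universal constants, which may change between statements.

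## 3 Blocks in Place of Homing

Homing lets an agent compare policies from a common starting point. We compare them from whatever states the agent happens to reach, which calls for a benchmark that is valid at all states.

Let $\Pi_L$ be the set of deterministic observation-driven $L$-step strategies, that is, maps from observation sequences of length less than $L$ to actions. Then $\ln|\Pi_L|\le2O^{L-1}\ln A$. Over $L$ steps, a randomized observation-driven strategy is a distribution $\nu$ on $\Pi_L$.

**Definition 3.1** *The guaranteed $L$-step reward is $v_L=\max_\nu\inf_s\sum_f\nu(f)R_L^f(s)$.*

**Lemma 3.1** *If $L\le\tau$, then $v_L\ge v_\tau-(\tau-L)/\tau$.*

**Proof:** The last $\tau-L$ steps earn at most $\tau-L$, so $\tau v_\tau\le Lv_L+\tau-L\le\tau v_L+\tau-L$. □

> **Input:** block length $L$ and rate $\eta\le1/L$.
>
> Let $c_d=(L-d+1)(L-d+2)$ for $d\le L$, and let $p$ be uniform on $\Pi_L$. Repeat:
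>
> 1. Draw a strategy from $p$ and run it from the current state, obtaining $(a_d,o_d,r_d)_{d\le L}$.
> 2. Let $I_d(f)$ indicate that $f$ chooses $a_1,\dots,a_d$ along $o_1,\dots,o_{d-1}$. Let $w_d=\sum_fp(f)I_d(f)$.
> 3. Let $\hat\ell_d(f)=(1-r_d)I_d(f)/(w_d+\eta c_d)$ and $\hat\ell=\sum_d\hat\ell_d$.
> 4. Multiply each $p(f)$ by $e^{-\eta\hat\ell(f)}$ and normalize.

**Algorithm 1:** Block learning

**Lemma 3.2** *Let $\Lambda=\ln|\Pi_L|+3\ln(2/\delta)$. In any POMDP and from any state, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*
$$\sum_{t\le T}r_t\ \ge\ Tv_L-\frac{48\eta A^L}{L}T-\frac\Lambda\eta-L .$$

**Proof:** Note that $\sum_d1/c_d\le1$ and $\sum_dc_dA^d\le16A^L$. Fix a block and condition on everything before it, including its hidden starting state $s$. Given the block so far, the action $a_d$ has probability $w_d/w_{d-1}$, where $w_0=1$. Hence $E[1/w_d]\le A^d$, and
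$$m_d(f):=E[(1-r_d)I_d(f)/w_d]$$
is the expected loss $1-r_d$ of $f$ when run from $s$. Put $z=\sum_d\eta c_d/(w_d+\eta c_d)$. Then $0\le z\le L$ and $E[z]\le16\eta A^L$.

By direct computation and by Cauchy–Schwarz, respectively,
$$\langle p,\hat\ell\rangle\ge\sum_d(1-r_d)-z,\qquad \eta\langle p,\hat\ell^2\rangle\le\eta\sum_dc_d\langle p,\hat\ell_d^2\rangle\le z .$$
Let $\nu$ attain $v_L$. The standard bound for exponential weights with nonnegative losses, summed over the first $n$ blocks, is
$$\sum\langle p-\nu,\hat\ell\rangle\le\frac{\ln|\Pi_L|}\eta+\frac\eta2\sum\langle p,\hat\ell^2\rangle.$$
It follows that
$$\sum_{t\le nL}(1-r_t)\le\sum\langle\nu,\hat\ell\rangle+\frac32\sum z+\frac{\ln|\Pi_L|}\eta.\tag{1}$$

Return to a single block, and let $x=\eta c_d(1-r_d)I_d(f)/w_d$. Since $\eta c_d\hat\ell_d(f)\le x/(1+x)\le\ln(1+x)$, we have $Ee^{\eta c_d\hat\ell_d(f)}\le e^{\eta c_dm_d(f)}$. Hölder's inequality with exponents $c_d$ gives $E\exp(\eta\hat\ell(f)-\eta\sum_dm_d(f))\le1$. Averaging over $\nu$ and using Jensen's inequality,
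$$Ee^{\eta\langle\nu,\hat\ell\rangle}\le e^{\eta L(1-v_L)}.$$
Also $\eta z\le1$, so $Ee^{\eta z}\le1+2\eta E[z]\le e^{32\eta^2A^L}$.

Apply the maximal inequality for nonnegative supermartingales to each of these bounds. With probability at least $1-\delta$, for all $n$,
$$\sum\langle\nu,\hat\ell\rangle\le nL(1-v_L)+\frac{\ln(2/\delta)}\eta,\qquad\sum z\le32\eta A^Ln+\frac{\ln(2/\delta)}\eta .$$
Substitute in (1) with $n=\lfloor T/L\rfloor$. □

The distribution $p$ need not be stored, by a standard recursion on the history tree (see Farina et al. (2022)). For an action–observation history $h$ within a block, let $W(h,a)$ be the sum of $(1-r_d)/(w_d+\eta c_d)$ over the past occasions on which $a$ followed $h$. Put $Z=1$ at length $L$, and
$$Z(h,a)=e^{-\eta W(h,a)}\prod_oZ(hao),\qquad Z(h)=\frac1A\sum_aZ(h,a).$$
The algorithm plays $a$ at $h$ with probability $Z(h,a)/(AZ(h))$, and $w_d$ is the product of the first $d$ such probabilities. Unvisited histories have $Z=1$, and a block changes only the values on its own path. Thus $CA$ arithmetic operations per step suffice, amortized over a block.

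## 4 Reinforcement Learning without Homing

We can now state the main result. Its upper bounds are proved in Section 4.1 and its lower bounds in Section 5.

**Theorem 4.1** *Let $A,O\ge2$, $\tau\ge5$ and $0<\epsilon\le1/10$, and put $\kappa=\min\{1,\epsilon\tau\}$. Then*
$$\frac{(AO)^{(1-\epsilon)\tau-C\ln\tau}}{\kappa^2}\ \le\ N(\epsilon,\tau)\ \le\ \frac{(AO)^{(1-\epsilon)\tau+C\ln\tau}}{\kappa^2}.$$
*If also $A\ge3$ and $\epsilon\tau\le1/18$, then*
$$c\,\frac{A^\tau O^{\tau-1}}{\epsilon^2\tau^2}\ \le\ N(\epsilon,\tau)\ \le\ C\,\frac{A^\tau O^{\tau-1}\ln A}{\epsilon^2\tau}.$$

### 4.1 A Known Horizon Time

The upper bound uses only the inequality $v_\tau\ge R^*-\epsilon$, which holds throughout $\mathcal M(\epsilon,\tau)$. The POMDP may be disconnected or have infinitely many states.

**Theorem 4.2** *Let $0<\gamma\le1/2$ and $L=\min\{\tau,\lceil(1-\gamma)\tau+\frac12\rceil\}$. With a rate depending only on $A,\gamma,\tau$, Algorithm 1 has the following guarantee in every POMDP. With probability at least $1-\delta$, we have $\bar r_T\ge v_\tau-\gamma$ for all*
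$$T\ge\frac{C\tau A^L\left(O^{L-1}\ln A+\ln(2/\delta)\right)}{\min\{1,\gamma\tau\}^2}.$$

**Proof:** Let $\zeta=\min\{1,\gamma\tau\}/(2\tau)$. The choice of $L$ gives $(\tau-L)/\tau\le\gamma-\zeta$, so $v_L\ge v_\tau-\gamma+\zeta$ by Lemma 3.1. Take $\eta=\zeta L/(96A^L)$, which is at most $1/L$. Lemma 3.2 gives
$$\bar r_T\ge v_L-\zeta/2-(\Lambda/\eta+L)/T.$$
The last term is at most $\zeta/2$ once $T\ge192\Lambda A^L/(\zeta^2L)+2L/\zeta$. Since $L\ge\tau/2$, the stated condition implies this one. □

Taking $\gamma=\epsilon$ and $\delta=0.1$ proves both upper bounds of Theorem 4.1.

### 4.2 An Unknown Horizon Time

When $\tau$ is unknown, we let the blocks grow with the age of the agent.

> **Input:** $\theta\in(0,1)$. For $k=1,2,\dots$:
>
> 1. Let $L_k$ be the largest integer with $(AO)^{L_k}\le2^{(1-\theta)k}$.
> 2. For $2^k$ steps, run a fresh copy of Algorithm 1 with $L=L_k$ and $\eta=2^{-\theta k/2}A^{-L_k}$. If $L_k=0$, act arbitrarily.

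**Algorithm 2:** Growing blocks

**Theorem 4.3** *In every POMDP and for every $\delta$, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $L,T\ge1$,*
$$\bar r_T\ge\inf_{t\ge L}v_t-\frac{2(AO)^{L/(1-\theta)}}T-\frac{C\ln(2AT/\delta)}{T^{\theta/2}}.$$

**Proof:** Apply Lemma 3.2 to phase $k$ with confidence parameter $\delta/(2k^2)$. On every prefix of that phase, the total shortfall from $v_{L_k}$ is at most
$$2^{(1-\theta/2)k}\left(49+\ln A+3\ln(4k^2/\delta)\right).$$
Phases begun by time $T$ have $2^k\le T+1$, so these terms sum to at most $CT^{1-\theta/2}\ln(2AT/\delta)$. The phases with $L_k<L$ have total length at most $2(AO)^{L/(1-\theta)}$. □

**Corollary 4.4** *Suppose an observation-driven optimal strategy has a finite $\epsilon$-horizon time for every $\epsilon>0$. Then Algorithm 2 has $\liminf_T\bar r_T\ge R^*$ with probability 1. For each $\epsilon\le1/2$, with horizon time $\tau$, with probability at least $1-\delta$ it is $2\epsilon$-optimal at all times after*
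$$C(\tau+1/\epsilon)(AO)^{((1-\epsilon)\tau+2)/(1-\theta)}+\mathrm{poly}_\theta\left(\tau,1/\epsilon,\ln(A/\delta)\right).$$

**Proof:** For the first claim, let $T\to\infty$, then $L\to\infty$ and $\delta\to0$. For the second, take $L$ and $\zeta$ as in Theorem 4.2 with $\gamma=\epsilon$. Then $\inf_{t\ge L}v_t\ge R^*-2\epsilon+\zeta$, and after the stated time each error term in Theorem 4.3 is at most $\zeta/2$. □

## 5 Lower Bounds

The next theorem completes the proof of Theorem 4.1. The algorithm is allowed to know $\epsilon$, $\tau$ and the time $T$ at which it is judged.

**Theorem 5.1** *Let $\tau\ge5$ and $0<\epsilon\le1/10$. Suppose that either*

*(a) $\epsilon\tau\le1/18$ and $T\le cA^{n+1}O^n/(\epsilon\tau)^2$, where $n=\tau-1$ if $A\ge3$ and $n=\tau-2$ if $A=2$; or*

*(b) $\epsilon\tau>1/18$ and $T\le(AO)^{(1-\epsilon)\tau-C\ln\tau}$.*

*Then for every algorithm, some POMDP in $\mathcal M(\epsilon,\tau)$ has $\Pr[\bar r_T<R^*-2\epsilon]\ge1/4$.*

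We first describe an endless game whose outputs look like noise. We then turn it into a finite connected POMDP with the required horizon time.

### 5.1 A Game That Looks Like Noise

Name the actions $0,\dots,A-1$ and fix integers $n>m\ge1$. A *border* of a word is a nonempty proper prefix that is also a suffix. A *key* is a word $u$ of $n$ actions that has no border and whose first $m$ letters are equal and nonzero. Let $U$ be the set of keys. An *answer* for $u$ is a word of $m$ actions whose last letter differs from $u_1$. There are $K=(A-1)A^{m-1}$ answers, and
$$K|U|\ge A^{n+1}/16.\tag{2}$$

To see this, fix the nonzero initial letter and a different last letter, and choose the other $n-m-1$ letters at random. No border has length at most $m$, and a shortest border has length at most $n/2$. For $m<j\le n/2$, a border of length $j$ requires $j$ disjoint pairs of letters to agree. Each pair contains a random letter, so this has probability $A^{-j}$. These probabilities sum to at most $1/2$. Hence $|U|\ge(A-1)^2A^{n-m-1}/2$, which gives (2).

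A *context* is a sequence $x$ of $n$ observations. The secrets of the game are a key $u$ and a table $g$ that assigns an answer to each context. The game has parameters $0<q<q+\Delta\le1$, and we require
$$K\ge2,\qquad \Delta p/(1-p)\le q\quad\text{for }0\le p\le3/(2K).\tag{3}$$
It stores a number $p(x,w)$, initially $1/K$, for each context $x$ and answer $w$. Initially every pair $(x,w)$ is *open*.

Each step outputs an independent uniform observation and a bit $y$. A step is an *attempt* at $(x,w)$ if the last $n+m$ actions, including the current one, spell $uw$, and the letters of $u$ produced the observations $x$. An attempt at an open pair is a *test*. Outside tests, $\Pr[y=1]=q$. In a test, writing $p=p(x,w)$,
$$\Pr[y=1]=\begin{cases}q+\Delta&\text{if }g(x)=w,\\ q-\Delta p/(1-p)&\text{otherwise.}\end{cases}\tag{4}$$
The game then updates $p(x,\cdot)$ by Bayes' rule with these likelihoods. It permanently closes every pair whose value exceeds $3/(2K)$. A context $x$ is *spoiled* once $(x,g(x))$ is closed.

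**Lemma 5.2** *Draw $u$ uniformly and then $g$ uniformly. For any agent that sees the observations and bits:*

*(i) the bits are independent with mean $q$, and the agent's history is independent of $u$;*

*(ii) the expected number of contexts spoiled by time $T$ is at most $1344\,\chi T/A^{n+1}$, where $\chi=\Delta^2/(q(1-q))$.*

**Proof:** Condition on $u$. By induction, given the history, the entries $g(x)$ are independent with laws $p(x,\cdot)$. In a test, the bit therefore has conditional mean
$$p(q+\Delta)+(1-p)\left(q-\frac{\Delta p}{1-p}\right)=q.$$
So the next output has the same law for every $u$, history and action. This proves (i). A test requires a particular window of actions to equal $u$, so (i) also shows that the expected number of tests by time $T$ is at most $T/|U|$.

For (ii), let $\phi(z)=z\ln z-z+1$, which is convex and nonnegative, and put
$$\Phi_t=\frac1K\sum_{x,w}\phi(Kp_t(x,w))=\sum_x\mathrm{KL}\left(p_t(x,\cdot)\,\|\,\text{uniform}\right).$$
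The expected increase of $\Phi$ in a test is the conditional mutual information between $g(x)$ and $y$. The divergence between Bernoulli laws of means $q'$ and $q$ is at most $(q'-q)^2/(q(1-q))$. By (4), the expected increase is thus at most
$$\chi\left(p+\frac{p^2}{1-p}\right)=\frac{\chi p}{1-p}\le\frac{6\chi}K.$$
Hence $E\Phi_T\le6\chi T/(K|U|)$.

Let $\sigma$ be the closing time of $(x,w)$. The posterior $p_t(x,w)$ is a martingale, and $z\le14\phi(z)$ for $z\ge3/2$. By optional stopping,
$$\Pr[\sigma\le T,\ g(x)=w]=E[p_\sigma(x,w)1_{\sigma\le T}]\le\frac{14}KE\,\phi(Kp_T(x,w)).$$
Sum over $(x,w)$ and apply (2). □

### 5.2 From the Game to a POMDP

Fix $T$, an integer $b\ge0$, and $\rho,R\in(0,1)$. Put $P=n+m+b$ and $\mu=(b+1)q$. For given secrets, the POMDP starts a new game and alternates between two modes.

*Playing.* A bit equal to 1 pays reward 1 at once, and for up to $b$ further steps as long as the agent plays action 0. Precisely, $r_t=1$ if $y_s=1$ and $a_{s+1}=\dots=a_t=0$ for some step $s\in[t-b,t]$ of the current game. Otherwise $r_t=0$. The game is *called* as soon as more than $\rho O^n$ contexts are spoiled or $T+1$ tests have been made. It then runs for $b$ more steps without tests, and the mode changes.

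*Resting.* Observations are uniform and rewards are Bernoulli with mean $R$, except that the $P$-th and later steps of a run of action 0 in this mode are unpaid. After $\lceil(b+1)(T+1)/R\rceil$ consecutive unpaid steps, the POMDP returns to its initial state.

The state records the tests of the current game, the last $P$ steps and bounded counters. We keep only the states reachable from the initial one, of which there are finitely many.

Let $\pi^*$ repeat the following *round* of $P$ steps: play $u$, observe $x$, play $g(x)$, and play 0 for $b$ steps. This strategy is observation-driven. Let $e(t)$ be the fraction of the first $t$ steps that are among the last $b+1$ of their round.

**Lemma 5.3** *Suppose that $\mu\le R$, that $Rb\le\epsilon\tau$, and that for all $t\ge\tau$,*
$$R-\epsilon\le q+(1-\rho)\Delta e(t),\qquad\mu+\Delta e(t)\le R+\epsilon.\tag{5}$$
*Then the POMDP belongs to $\mathcal M(\epsilon,\tau)$, and $R^*=R$.*

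**Proof:** We first show that no strategy beats $R$. Each bit accounts for at most $b+1$ units of reward. Charging them when the bit is drawn, a playing step costs at most $\mu\le R$ in expectation, plus at most $b+1$ if it is a test. The extra charge is at most $(b+1)(T+1)$ per game. For every game but the first, the preceding unpaid steps offset it. The expected total reward is therefore at most $Rt$ plus a constant.

Now start $\pi^*$ at an arbitrary state. If the POMDP is resting, every step has mean $R$, because each round begins with a nonzero action. If the game has been called, at most $b$ steps have mean in $[0,\mu]$ and the rest have mean $R$. The condition $Rb\le\epsilon\tau$ covers this case.

Suppose the game has not been called. We claim that attempts occur only at position $n+m$ of a round. A copy of $u$ completed before $\pi^*$ started cannot lead to a further attempt, since the first $m$ actions of $\pi^*$ equal $u_1$. Distinct copies of $u$ cannot overlap, since $u$ has no border. No copy lies inside $g(x)0^b$, since this word does not contain $m$ consecutive letters $u_1$. This proves the claim, and shows that resting begins at the end of a round.

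Condition on the start of a playing round. Its first action cancels all payments from earlier bits. Its context is uniform, so its attempt is a test with probability at least $1-\rho$. Each of its last $b+1$ steps therefore has expected reward in $[q+(1-\rho)\Delta,\ \mu+\Delta]$. Each of its other steps has expected reward in $[q,\mu]$.

Average these conditional expectations over the first $t\ge\tau$ steps. If all these steps are played in the game, the average is within $\epsilon$ of $R$ by (5). Otherwise they consist of complete rounds followed by steps of mean $R$. Since $e(jP)$ does not depend on $j$, (5) holds at every multiple of $P$, and the same conclusion follows. Taking expectations gives $|R_t^{\pi^*}(s)-R|\le\epsilon$, and linearity extends this to all $B$.

Finally, $\pi^*$ reaches the resting mode with probability 1 and stays there, so it is optimal. From that mode, repeating action 0 leads to the initial state. Hence the POMDP is connected. □

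**Proof of Theorem 5.1:** Draw the secrets as in Lemma 5.2. Rewards are a fixed function of the actions and bits, so the algorithm can also be run in the endless game. The two runs agree until the game is called. By Lemma 5.2 and Markov's inequality, a call by time $T$ has probability at most $1/4$ provided
$$T\le\frac{\rho A^{n+1}O^n}{5376\,\chi}.\tag{6}$$
It remains to choose parameters that satisfy (3), (6) and Lemma 5.3, and for which the endless game has $\Pr[\bar r_T<R-2\epsilon]\ge1/2$. Some fixed choice of secrets then has failure probability at least $1/4$.

*(a)* Take
$$m=\tau-n,\quad b=0,\quad q=\tfrac12,\quad\Delta=3\epsilon\tau,\quad\rho=\tfrac16,\quad R=\tfrac12+\tfrac94\epsilon.$$
Then $K\ge2$ and $\Delta\le1/6$, which gives (3). For $t\ge\tau$ we have $e(t)=\lfloor t/\tau\rfloor/t\in[\frac1{2\tau},\frac1\tau]$, which gives (5). The other conditions of Lemma 5.3 are immediate. Since $\chi=36\epsilon^2\tau^2$, the assumption on $T$ gives (6). In the endless game the rewards are fair bits, so $\bar r_T\le\frac12<R-2\epsilon$ with probability at least $1/2$.

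*(b)* Let $h=\lceil\epsilon(\tau+1)\rceil$, and take
$$m=\lceil\log_A(480\tau^2)\rceil,\qquad n=\tau-h+1-m,\qquad b=2h-1,$$
$$q=\frac1{160\tau^2},\qquad\Delta=\frac{(1-q)\epsilon(\tau+1)}h,\qquad\rho=\frac1{5\tau},\qquad R=2\epsilon+\frac\epsilon{2\tau}.$$
Here $n\ge(1-\epsilon)\tau-m-1$. If $n\le m$, the claim is empty for large $C$, so assume $n>m$.

Since $3/(2K)\le q$ and $\Delta\le1-q$, condition (3) holds. Since $h\le20\epsilon\tau$, we have $\mu\le\epsilon/(4\tau)\le R$. Also $Rb\le2.1\epsilon\cdot0.44\tau\le\epsilon\tau$.

A round has $P=\tau+h$ steps, of which the last $2h$ count towards $e(t)$. Thus $e(\tau)=h/\tau$, and $e(t)\le2h/P$ for all $t$. The later local minima of $e$ are $2hj/(jP+\tau-h)\ge h/\tau$, for $j\ge1$. So $h/\tau\le e(t)\le2h/\tau$ for $t\ge\tau$. Now (5) follows from
$$(1-\rho)(1-q)\left(1+\tfrac1\tau\right)\ge1+\tfrac1{2\tau},\qquad\mu+2\epsilon\left(1+\tfrac1\tau\right)\le3\epsilon .$$

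Since $\chi\le160\tau^2$, condition (6) holds for $T\le c(AO)^n/\tau^3$, and hence under our assumption. In the endless game $E\bar r_T\le\mu\le\epsilon/(4\tau)$. By Markov's inequality, $\bar r_T<\epsilon/(2\tau)=R-2\epsilon$ with probability at least $1/2$. □

When $O$ is even, part (a) also holds with rewards encoded in the observations: draw each observation uniformly among those of parity $y$. The proof is unchanged. Part (b) uses the reward as a separate signal.

### 5.3 What an Exact Reset Can Save

The POMDPs above forget their past slowly, so one might hope for smaller exponents when $K_H$ is small. For fixed $\tau$ and small $\epsilon$, the exponents of $A$ and $O$ in fact stay the same. Call an action an *exact reset* if the law of the next state under it does not depend on the current state. Such an action is a homing strategy with $K_H=1$.

**Theorem 5.4** *Let $\tau\ge5$, $0<\epsilon\le1/(2\tau+1)$ and $\lambda=(\tau\ln(AO))^C$. Suppose that $A,O\ge\lambda$ and $T\le A^\tau O^{\tau-1}/\lambda^\tau$. For every algorithm, some POMDP in $\mathcal M(\epsilon,\tau)$ with a known exact reset has $\Pr[\bar r_T<R^*-2\epsilon]\ge1/4$.*

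The proof shares a secret bit recursively down a tree. The sharing step is an approximate form of bounded indistinguishability for OR (Bogdanov et al. (2016)), and its interpolation points follow Špalek (2008).

**Lemma 5.5** *Let $0<\alpha\le1/2$, and let $G,D$ be positive integers with $k=\lfloor\alpha^2G/(32D^2)\rfloor\ge1$. There are exchangeable laws $\nu_0,\nu_1$ on $\{0,1\}^G$ such that the OR of the bits equals $\beta$ with probability at least $1-\alpha$ under $\nu_\beta$, and the two laws of any $k$ bits are within $2^{-D}$ in total variation.*

**Proof:** Let $z_0=1$ and $z_i=8i^2/\alpha$ for $1\le i\le D$. Lagrange interpolation gives $F(0)=\sum_il_iF(z_i)$ for every polynomial $F$ of degree at most $D$. Here $l_0>0$, and for $i\ge1$,
$$|l_i|=\frac1{z_i-1}\cdot\frac{2(D!)^2}{(D-i)!(D+i)!}\le\frac\alpha{2i^2}.$$
Move the negative terms to the left and normalize. This yields two laws for a variable $z$ with the same first $D$ moments. Under the first, $z=0$ with probability at least $1-\alpha$. Under the second, $z\ge1$.

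Given $z$, let the bits be independent with mean $p=z/(\alpha G)\le1/(4k)$. The claim about the OR follows from $e^{-1/\alpha}\le\alpha$. The probability of an event on $k$ bits is a polynomial in $p$, whose coefficients are bounded in absolute value by those of $(1+2p)^k$. Its two expectations therefore differ by at most $\sum_{i>D}(2k)^i(4k)^{-i}=2^{-D}$. □

**Proof of Theorem 5.4:** Apply Lemma 5.5 with $G=\lfloor A/2\rfloor$, $\alpha=1/(100\tau^3)$ and $D=\lceil\tau\log_2(3AO)\rceil$. For large $C$ we have $k\ge6D$, $k\ge4A/\lambda$ and $O\ge\alpha^{-2}\ln G$.

*The POMDP.* The states are the nodes of a tree whose root, the initial state, has height $\tau$. Each node has $G$ branches. At height $j\ge2$, a branch leads to one of its $O$ children, of height $j-1$, selected by a uniform observation. At height 1, a branch pays $\epsilon(2\tau+1)$ times a bit attached to it and returns to the root. All other rewards are 0.

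For $0\le i<G$, action $i$ takes branch $i$ of the current node. Action $G+i$ takes branch $i$ of the root, and so is an exact reset. Any remaining action copies action 0.

Let $V$ be the largest probability of being paid in one descent from the root. Payments are at least $\tau$ steps apart. So it is optimal to repeat the best descent, beginning with a reset action, and $R^*=\epsilon(2+1/\tau)V$. For $t\ge\tau$, the expected average reward of this strategy differs from $R^*$ by at most $R^*(\tau-1)/(2\tau-1)\le\epsilon$. Thus the POMDP lies in $\mathcal M(\epsilon,\tau)$ for every choice of bits.

*The bits.* Give the root a bit $\beta$. A node with bit $\beta'$ draws the bits of its branches from $\nu_{\beta'}$, using fresh randomness. Each branch passes its bit to all its children.

If $\beta=1$, induction on the height gives $EV\ge1-\tau\alpha$. So with probability at least $0.98$ we have $V\ge1-1/(8\tau)$, and then $R^*-2\epsilon\ge\epsilon/(2\tau)$.

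If $\beta=0$, each level raises the expected value by at most $\alpha+\sqrt{\ln G/(2O)}\le2\alpha$. The square root is the Hoeffding bound for a maximum of $G$ averages of $O$ independent terms. Hence $EV\le2\tau\alpha$. At most $T$ descents begin by time $T$, so $E\bar r_T\le6\epsilon\tau^2\alpha$. Therefore $\bar r_T<\epsilon/(2\tau)$ with probability at least $0.88$.

It now suffices to show that the laws of the first $T$ steps for $\beta=0$ and $\beta=1$ are within $1/2$ in total variation. The failure probability for $\beta=1$ is then at least $0.88-0.5-0.02>1/4$.

*Indistinguishability.* A *visit* to a node or branch is a descent from it, possibly abandoned. Call its bit *$(n,\delta)$-hidden* if, for every adaptive procedure making at most $n$ visits, the two laws of the transcript are within $\delta$.

Such a subtree can be *masked*. The masked subtree answers its first $n$ visits using the conditional laws for bit 0. It answers later visits using the conditional laws for its true bit given its transcript, chosen arbitrarily where they are undefined. Masking changes the law of any interaction by at most $\delta$, because both versions use the same kernels after visit $n$.

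A node of height 1 is $(n_1,\delta_1)$-hidden with $n_1=k$ and $\delta_1=2^{-D}$. Indeed, by exchangeability, $k$ distinct adaptively read bits have the law of the first $k$. Suppose nodes of height $j$ are $(n_j,\delta_j)$-hidden, with $n_j\ge k$ and $\delta_j\ge2^{-D}$.

Consider $n'=\lfloor n_jO/2\rfloor$ visits to a branch leading to such nodes. By the Chernoff bound, a given child receives more than $n_j$ visits with probability at most $e^{-n_j/6}\le2^{-D}$. Masking the $O$ children one at a time shows that the branch is $(n',2O\delta_j)$-hidden.

Next consider $kn'$ visits to a node of height $j+1$, and mask its $G$ branches. This costs at most $2GO\delta_j$ for each value of the node's bit. At most $k$ branches receive more than $n'$ visits, so the masked transcript can be generated by adaptively reading at most $k$ branch bits. Since $4GO\delta_j+2^{-D}\le3AO\delta_j$, we may take
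$$n_{j+1}=kn'\ge kn_jO/4,\qquad\delta_{j+1}=3AO\,\delta_j .$$
At the root, $n_\tau\ge k^\tau(O/4)^{\tau-1}\ge T$ and $\delta_\tau=(3AO)^{\tau-1}2^{-D}\le1/2$. □

Because of the factor $\lambda^\tau$, Theorem 5.4 concerns large alphabets. Theorem 4.1 holds for all $A,O\ge2$.
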